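\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\EE}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{\LARGE A Nehari Theorem for Regret Minimization under\\ Worst-Case Convex Input Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Without constraints, the least regret that a causal controller can guarantee against a clairvoyant policy is given by Nehari's theorem. In this paper, we prove a counterpart for linear quadratic problems in which the controller and the clairvoyant obey the same hard convex input constraints. State constraints may enter as penalties. We consider guarantees that hold for all closed convex constraint sets containing the origin, including sets that couple any number of copies of the system. Over a finite horizon, we show that causal policies, linear or not, can provide such a guarantee on regret or competitive ratio if and only if an explicit system of linear matrix inequalities is feasible. Every strictly feasible solution yields a controller that solves one monotone variational inequality per step and applies a weighted average of its past plans. For open-loop stable systems, a receding horizon version with horizon $T$ attains the best uniform squared regret gain over an infinite horizon up to $O(1/T)$. Last, for stable systems with time-varying constraint sets, we obtain in closed form the optimal worst-case competitive ratio and, in the first-order case, the optimal worst-case regret gain. Both formulas are exact for a single copy of the system.
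\end{abstract}

\section{Introduction}
Regret-optimal control evaluates a causal controller against a clairvoyant policy that knows every disturbance in advance. For linear systems with quadratic costs and no constraints, the smallest gain from disturbance energy to regret is known \cite{goel2023,sabag2021}, and so is the smallest competitive ratio \cite{goel2021,sabag2022}; see also \cite{liu2026} for controllers with preview. These results are tied to the theorem of Nehari \cite{nehari} and to its time-varying form \cite{arveson,feintuch}. In control terms, the theorem says that learning the disturbance one step at a time is no worse than the worst of a family of two-stage problems, in each of which the whole disturbance is disclosed at once.

Much less is known under constraints. The methods of \cite{martin2022,didier} use semidefinite programming to design safe linear policies, and compare them with benchmarks that are linear in the disturbance. The receding horizon scheme of \cite{martin2023}, which is our starting point, extends this approach to an infinite horizon with hard state and input constraints. Its regret bound refers to the unconstrained clairvoyant and is stated at a level no smaller than that of an auxiliary $\mathcal{H}_\infty$ controller. The authors leave open how to obtain tighter guarantees and how to carry memory from one plan to the next.

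The natural benchmark for a constrained controller is the best input sequence that satisfies the same constraints. This benchmark is nonlinear in the disturbance, so Nehari's theorem no longer applies. In the online learning literature, regret bounds under constraints have been derived from decay of sensitivity \cite{lin2022} and from projected gradient methods \cite{zhou}, but these works do not determine the optimal gain. Dynamic programming gives optimal regret for finite-state systems with lookahead benchmarks \cite{polatov}. Constraints can also change the answer qualitatively: a speed limit rules out bounded competitive ratios for a moving server \cite{feldkord}.

For a given constraint set, computing the optimal regret gain is NP-hard, as we observe in Section~\ref{sec:problem}. We therefore ask for the best guarantee that holds for all convex constraint sets. As in the worst-case analysis of optimization algorithms \cite{taylor}, we require the guarantee to be dimension-free: it must also hold when one constraint couples several copies of the system.

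\emph{Contributions:} We answer this question exactly. Over a finite horizon, a guarantee is achievable in this uniform sense if and only if a semidefinite program, which does not involve the constraint sets, is feasible. The program consists of Nehari's two-stage problems, linked by a decreasing chain of substochastic matrices. From a strictly feasible solution we construct a nonlinear controller. For open-loop stable systems, we turn it into a receding horizon law and evaluate the optimal guarantee in three cases. Optimality throughout refers to the worst constraint set, so a particular set may admit a smaller gain. The general lower bound uses many copies of the system, whereas all upper bounds apply to a single copy as well. We do not treat hard state constraints.

Several of our tools have precedents. Averaging plans of different ages appears in \cite{lin2012,chen2016}. Our fixed-point step is related to defensive forecasting \cite{vovk,foster}. Our matrices resemble Zames--Falb multipliers \cite{zames}, whose exactness for replicated systems was shown, in stability analysis, in \cite{kharitenko}. To our knowledge, none of these ideas has led to an exact synthesis result against a constrained clairvoyant.

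\emph{Organization:} Section~\ref{sec:problem} defines uniform guarantees. Section~\ref{sec:finite} characterizes them over a finite horizon and presents the controller. Section~\ref{sec:infinite} treats the infinite horizon, Section~\ref{sec:closed} gives explicit formulas, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendix.

\emph{Notation:} We write $\II_{[a,b]}$ for the integers in $[a,b]$. Boldface letters denote signals and maps between signals, and $\norm{\cdot}$ is the Euclidean or $\ell_2$ norm. For matrices, $\geq$ is entrywise and $\succeq$ is the semidefinite order. The vector of ones is $\mathbf{1}$, the pseudoinverse of $\Sigma$ is $\Sigma^\dagger$, and $1_I$ is the indicator of a set $I$.

\section{Problem Statement and Preliminaries}
\label{sec:problem}
We study the system
\begin{equation}
\label{eq:system}
x_{t+1}=Ax_t+Bu_t+w_t\,,\qquad x_0=0\,,
\end{equation}
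with $x_t,w_t\in\mathbb{R}^n$ and $u_t\in\mathbb{R}^m$. The disturbances are arbitrary. A nonzero initial state can be regarded as one more disturbance. Fix integers $T'\geq T\geq1$, let $\bw=\operatorname{col}(w_0,\dots,w_{T-1})$ and $\bu=\operatorname{col}(u_0,\dots,u_{T'-1})$, and set $w_t=0$ for $t\geq T$. The cost is
\begin{equation*}
J(\bu,\bw)=\sum_{t=0}^{T'-1}\ell(x_t,u_t)+V_f(x_{T'})\,,
\end{equation*}
where $\ell$ and $V_f$ are positive semidefinite quadratic forms and
\begin{equation}
\label{eq:coercive}
\ell(x,u)\geq c_0\norm{u}^2\quad\text{for some }c_0>0\,.
\end{equation}
The main example is $\ell(x,u)=x^\top Qx+u^\top Ru$ with $Q\succeq0$ and $R\succ0$.

\subsection{Constraint Patterns}
We split each $u_t$ into one or more subvectors, called blocks. We write $u_{[i]}$ for the $i$th block of $\bu$ and $t(i)$ for its time. Each block is free or constrained. The constrained blocks are grouped into classes of blocks of equal dimension, and $i\sim j$ means that $i$ and $j$ belong to the same class. All blocks of a class must lie in one closed convex set that contains the origin. We call the splitting and grouping the \emph{pattern}. Once the sets are chosen, $\mathcal{U}$ denotes the set of admissible input sequences. Three patterns are of particular interest, and they can be combined.

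\emph{1) Time-invariant constraints:} The blocks are the inputs $u_t$, and they form a single class.

\emph{2) Time-varying constraints:} The blocks are the inputs $u_t$, and each forms its own class.

\emph{3) Soft constraints:} Let $z_t=\operatorname{col}(Q^{1/2}x_t,R^{1/2}u_t)$, and consider the stage cost $\norm{z_t}^2+\mu\operatorname{dist}(z_t,\mathcal{Z})^2$ with $\mu>0$. It is equivalent to
\begin{equation}
\label{eq:soft}
\norm{z_t}^2+\mu\norm{z_t-s_t}^2\,,\qquad s_t\in\mathcal{Z}\,,
\end{equation}
where $s_t$ is an additional input that does not enter the dynamics. The $u_t$ are free, and the $s_t$ form a single class.

\subsection{Uniform Guarantees}
A policy $\pi:\bw\mapsto\bu$ is \emph{causal} if $u_t$ depends only on $w_0,\dots,w_{t-1}$, and \emph{safe} if it takes values in $\mathcal{U}$. We impose neither linearity nor continuity. The constrained clairvoyant pays $J^c(\bw)=\min_{\bv\in\mathcal{U}}J(\bv,\bw)$. Given $\rho\geq1$ and $\gamma\geq0$, we seek a safe causal policy such that
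\begin{equation}
\label{eq:bound}
J(\pi(\bw),\bw)\leq\rho J^c(\bw)+\gamma^2\norm{\bw}^2\,,\quad\forall\bw\,.
\end{equation}
For $\rho=1$, $\gamma$ is a regret gain. For $\gamma=0$, $\rho$ is a competitive ratio.

We also consider $d$ copies of \eqref{eq:system}, each with its own input and disturbance, and add their costs. Block $i$ then collects the $i$th blocks of all copies, so its constraint set may couple them. Examples are identical units that share a resource, or a vehicle with $d$ identical axes and one thrust limit.

\begin{definition}
For a given system, cost, and pattern, the pair $(\rho,\gamma)$ is \emph{uniformly achievable} if, for every $d\geq1$ and every choice of the constraint sets, some safe causal policy satisfies \eqref{eq:bound}.
\end{definition}

The policy knows the sets in advance. To see why we do not optimize for each set separately, let $T=T'=1$, $J=\norm{u_0+w_0}^2+u_0^\top Ru_0$, and $\mathcal{U}=\{u_0\geq0\}$. The case $w_0=0$ forces $u_0=0$. Maximizing the regret over $w_0$ then shows that the optimal squared gain is $1/(1+r_+)$, where $r_+=\min\{v^\top Rv:v\geq0,\ \norm{v}=1\}$. Comparing $r_+$ with a threshold is a copositivity test, which is NP-hard \cite{murty}.

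\section{Optimal Uniform Guarantees in Finite Horizon}
\label{sec:finite}
Let $\bp=(\bv,\bw)$ collect an input sequence of the clairvoyant and a disturbance sequence, and define the quadratic form
\begin{equation*}
q(\bu,\bp)=J(\bu,\bw)-\rho J(\bv,\bw)-\gamma^2\norm{\bw}^2\,.
\end{equation*}
For $k\in\II_{[1,T+1]}$, let
\begin{equation*}
\mathcal{S}_k=\{(\bv,\bw):w_t=0\text{ for all }t<k-1\}\,.
\end{equation*}
In this subspace $\bv$ is arbitrary, while the disturbance cannot be observed before time $k$.

\begin{definition}
\label{def:cert}
A \emph{certificate} for $(\rho,\gamma)$ consists of square matrices $M_k$, indexed by the constrained blocks, and linear maps $\bL_k:\mathcal{S}_k\to\mathbb{R}^{mT'}$, for $k\in\II_{[1,T]}$, such that:
\begin{enumerate}
\item[(a)] $M_1\geq M_2\geq\dots\geq M_T\geq0$ and $M_1\mathbf{1}\leq\mathbf{1}$. Moreover, $M_k^{ij}=0$ unless $i\sim j$ and $t(i)\geq k$.
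\item[(b)] If block $i$ is constrained, then $(\bL_k\bp)_{[i]}=\sum_jM_k^{ij}v_{[j]}$. If it is free and $t(i)<k$, then $(\bL_k\bp)_{[i]}=0$.
\item[(c)] $q(\bL_k\bp,\bp)\leq0$ for all $\bp\in\mathcal{S}_k$.
\end{enumerate}
It is \emph{strict} if (c) holds strictly whenever $\bp\neq0$.
\end{definition}

A certificate refers to one copy of the system and does not involve the constraint sets. Our main result is the following.

\begin{theorem}
\label{th:main}
For every system, cost, and pattern as in Section~\ref{sec:problem}, the following statements are equivalent.
\begin{enumerate}
\item[(i)] The pair $(\rho,\gamma)$ is uniformly achievable.
\item[(ii)] For every $d$, some safe causal policy satisfies \eqref{eq:bound} whenever the constraint sets are bounded polytopes with the origin in their interior.
\item[(iii)] There exists a certificate for $(\rho,\gamma)$.
\end{enumerate}
If they hold, there is a strict certificate for $(\rho,\gamma')$ for every $\gamma'>\gamma$.
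\end{theorem}

We prove Theorem~\ref{th:main} in Appendix~\ref{app:main}. Necessity uses only finitely many disturbance sequences in each instance. After scaling the polytopes, it therefore remains valid if the disturbances are confined to a neighborhood of the origin.

Condition (c) describes a two-stage problem. The controller is idle before time $k$. It then learns both $\bw$ and $\bv$, and replies with $\bL_k\bp$. A reply is admissible for every convex set only if each constrained block is a convex combination of the origin and the clairvoyant's blocks of the same class. This explains (b). If all blocks are free, the $T$ problems decouple, and Theorem~\ref{th:main} reduces to Arveson's distance formula \cite{arveson}. Constraints link them through the inequalities $M_k\geq M_{k+1}$, and the theorem says that this is the only link.

\subsection{A Controller That Averages Its Plans}
Fix a strict certificate and the constraint sets. With $d$ copies, apply $\bL_k$ to each copy and sum $q$ over the copies. Set $M_{T+1}=0$ and $\bL_{T+1}=0$.

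The controller stores a plan $\bp^k=(\bv^k,\hat{\bw}^k)$ and a provisional input sequence $\bu^k$, starting from $\bp^0=0$ and $\bu^0=0$. The plan is a guess of the whole disturbance and of all the clairvoyant's inputs, including past ones. At time $k\in\II_{[1,T]}$, the plans consistent with the data form the closed convex set
\begin{equation*}
\mathcal{P}_k=\{(\bv,\hat{\bw}):\bv\in\mathcal{U},\ \hat w_t=w_t\text{ for all }t<k\}\,.
\end{equation*}
The controller finds $\bp^k\in\mathcal{P}_k$ such that, with
\begin{equation}
\label{eq:update}
\bu^k=\bu^{k-1}+\bL_k(\bp^k-\bp^{k-1})\,,
\end{equation}
the following variational inequality holds:
\begin{equation}
\label{eq:vi}
\nabla q(\bu^k,\bp^k)^\top
\begin{bmatrix}\bL_{k+1}(\bp-\bp^k)\\ \bp-\bp^k\end{bmatrix}\leq0\,,\quad\forall\bp\in\mathcal{P}_k\,.
\end{equation}
At time $t$, it applies the time-$t$ entry of $\bu^{\min\{t,T\}}$. Condition \eqref{eq:vi} ensures that the next revision of the plan cannot increase $q$.

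\begin{theorem}
\label{th:scheme}
Given a strict certificate, any $d$, and any constraint sets, \eqref{eq:update}--\eqref{eq:vi} is a strongly monotone affine variational inequality in $\bp^k$ and has a unique solution. The resulting policy is causal and safe, and it satisfies \eqref{eq:bound}. Its constrained blocks are
\begin{equation}
\label{eq:average}
u_{[i]}=\sum_{k=1}^{T}\sum_{j\sim i}\big(M_k^{ij}-M_{k+1}^{ij}\big)v^k_{[j]}\,.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:scheme}. By \eqref{eq:average}, the matrix $M_k-M_{k+1}$ gives the weights placed on the plan made at time $k$.

\subsection{Numerical Implementation}
Write $J(\bu,\bw)=\norm{\mathbf{F}\bu+\mathbf{G}\bw}^2$. In coordinates on $\mathcal{S}_k$, let $\mathbf{V}_k$ and $\mathbf{W}_k$ extract $\bv$ and $\bw$ from $\bp$, and set $\mathbf{C}_k=\mathbf{F}\mathbf{V}_k+\mathbf{G}\mathbf{W}_k$. By a Schur complement, (c) is equivalent to
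\begin{equation*}
\begin{bmatrix}
\rho\mathbf{C}_k^\top\mathbf{C}_k+\gamma^2\mathbf{W}_k^\top\mathbf{W}_k&(\mathbf{F}\bL_k+\mathbf{G}\mathbf{W}_k)^\top\\
\mathbf{F}\bL_k+\mathbf{G}\mathbf{W}_k&\mathbf{I}
\end{bmatrix}\succeq0\,.
\end{equation*}
Minimizing $\gamma^2$ or $\rho$ is thus a semidefinite program of polynomial size. It is solved once, offline, and serves all constraint sets. For polyhedral sets given by inequalities, the online step reduces to a monotone linear complementarity problem, which is solvable in polynomial time \cite{kojima}.

\section{Uniform Guarantees in Receding Horizon}
\label{sec:infinite}
We now let $J$ be the sum of the stage costs over all $t\geq0$, and require \eqref{eq:bound} for all $\bw\in\ell_2$.

\begin{assumption}
\label{ass:stable}
The matrix $A$ is Schur stable. Every $u_t$ is split into the same components. Each component is free at all times, constrained to a time-invariant set, or constrained to time-varying sets.
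\end{assumption}

Fix $\rho$, and let $\gamma_\infty$ be the infimum of the uniformly achievable values of $\gamma$ over the infinite horizon. Let $\gamma_T$ be the corresponding value for the finite horizon problem with $T'=2T$ and $V_f(x)=\sum_{t\geq0}\ell(A^tx,0)$. Theorem~\ref{th:main} computes $\gamma_T$.

At every time $s$, we launch a new instance of the controller of Theorem~\ref{th:scheme} for this finite horizon problem. It starts from zero, receives $w_s,w_{s+1},\dots$, uses the constraint sets in force from time $s$ on, and proposes inputs $u^{(s)}_t$. For negative times, we take the disturbances to be zero and the time-varying sets to be $\{0\}$. The receding horizon law is
\begin{equation}
\label{eq:rhc}
u_t=\sum_{j=0}^{T-1}\frac{2(T-j)}{T(T+1)}\,u_t^{(t-j)}\,.
\end{equation}
Each step requires at most $T$ independent variational inequalities, whose size does not grow with $t$.

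\begin{theorem}
\label{th:rhc}
Let Assumption~\ref{ass:stable} hold. There is a constant $c$, depending only on $A$, $B$, $\ell$, and $\rho$, such that
\begin{equation}
\label{eq:rate}
|\gamma_T^2-\gamma_\infty^2|\leq c/T\,.
\end{equation}
Moreover, if \eqref{eq:rhc} uses a strict certificate for $(\rho,\gamma)$, then it is safe and satisfies \eqref{eq:bound} on $\ell_2$ with $\gamma^2$ replaced by $\gamma^2+c(1+\gamma^2)/T$.
\end{theorem}

We defer the proof to Appendix~\ref{app:rhc}. Choosing $\gamma^2=\gamma_T^2+1/T$ gives a squared gain of at most $\gamma_\infty^2+O(1/T)$. By \eqref{eq:coercive} and stability of $A$, the closed loop also has finite $\ell_2$ gain from the disturbance to the state and the input.

\section{The Price of Constraints in Closed Form}
\label{sec:closed}
In this section, the horizon is infinite and $A$ is Schur stable. Except in Section~\ref{sec:soft}, the stage cost is $x^\top Qx+u^\top Ru$, and $Q\succ0$ throughout. Let $P$ solve the Lyapunov equation $P=Q+A^\top PA$. Set $\Sigma_0=0$ and
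\begin{equation*}
\Sigma_{k+1}=A\Sigma_k(I+Q\Sigma_k)^{-1}A^\top+BR^{-1}B^\top\,.
\end{equation*}
By forward dynamic programming, the least cost of steering the undisturbed system from the origin to $y\in\operatorname{range}\Sigma_k$ in $k$ steps is $y^\top\Sigma_k^\dagger y$. The matrices $\Sigma_k$ increase to a limit $\Sigma$.

\subsection{Competitive Ratio}
\begin{corollary}
\label{cor:ratio}
For Schur stable $A$, $Q\succ0$, and time-varying input constraints, the infimum of the uniformly achievable competitive ratios is
\begin{equation*}
\rho^\star=1+\lambda_{\max}(P\Sigma)\,.
\end{equation*}
The lower bound holds already for $d=1$.
\end{corollary}

The proof is in Appendix~\ref{app:ratio}. With free inputs, the same computation replaces $P$ by the stabilizing solution of the control Riccati equation. This is the unconstrained problem solved in \cite{goel2021,sabag2022}. In the worst case, input constraints therefore replace a Riccati equation by a Lyapunov equation. For $B=Q=R=1$ and $A=a\uparrow1$, the unconstrained ratio stays bounded, $\rho^\star$ grows like $(1-a)^{-1}$, and the worst-case ratio of $\bu=0$ grows like $(1-a)^{-2}$.

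\subsection{Regret}
\begin{corollary}
\label{cor:scalar}
Let $A=a$ with $0<|a|<1$, $B=Q=1$, $R=r>0$, and $\rho=1$. For time-varying input constraints,
\begin{equation*}
\gamma_\infty^2=P^2\theta\,,\qquad P=\frac1{1-a^2}\,,\qquad\theta=\frac{P\Sigma}{1+P\Sigma}\,.
\end{equation*}
The lower bound holds already for $d=1$. For every $T$, a certificate at this level is $M_k=\operatorname{diag}_t(\tau_{t-k+1})$, where $\tau_j=0$ for $j\leq0$ and
\begin{equation*}
\tau_j=1-\frac{P\theta}{j+P}\quad\text{for }j\geq1\,.
\end{equation*}
\end{corollary}

We prove this in Appendix~\ref{app:scalar}. Without constraints, $u_t=-ax_t$ has squared regret gain at most $1+r$, so the price of constraints is unbounded as $|a|\uparrow1$. In the same limit, the weight $\tau_1$ of the latest plan in \eqref{eq:average} tends to zero, and plans retain their influence for a number of steps of order $P$. This is reminiscent of the numerical finding in \cite{martin2023} that following a plan for longer can reduce the cost.

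Constraints can also be free of charge. Let $A=\left[\begin{smallmatrix}0&\kappa\\0&0\end{smallmatrix}\right]$, $B=\operatorname{col}(1,0)$, $Q=I$, and $R=1$. Up to terms that do not involve $\bu$, the cost is $\frac12\sum_t(2u_t+\kappa w_{t-1,2}+w_{t,1})^2$. Hence $M_k=\operatorname{diag}_t(1_{t\geq k})$ certifies $\gamma^2=1/2$ with $\rho=1$, which is the unconstrained optimum. The squared $\mathcal{H}_\infty$ level, in contrast, is at least $\kappa^2/2$.

\subsection{Soft Constraints and the $\mathcal{H}_\infty$ Level}
\label{sec:soft}
Let $\gamma_{\mathcal{H}}$ be the optimal unconstrained $\mathcal{H}_\infty$ level from $\bw$ to $\mathbf{z}$.

\begin{corollary}
\label{cor:soft}
Consider the cost \eqref{eq:soft} with a time-invariant set $\mathcal{Z}$. If $A$ is Schur stable, $B\neq0$, $Q\succ0$, and $\rho=1$, then
\begin{equation*}
\lim_{\mu\to\infty}\gamma_\infty^2(\mu)/\mu=\gamma_{\mathcal{H}}^2\,.
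\end{equation*}
\end{corollary}

The proof is in Appendix~\ref{app:soft}. Thus, when violations of joint state and input constraints are heavily penalized, no policy improves to leading order on the $\mathcal{H}_\infty$ guarantee, uniformly over constraint sets and copies. The $\mathcal{H}_\infty$ level enters \cite{martin2023} through the terminal ingredients. Here it appears as a lower bound.

\section{Conclusion}
\label{sec:conclusion}
We characterized the guarantees on regret and competitive ratio that hold against a constrained clairvoyant for all convex input constraints and any number of coupled copies. They are decided by one semidefinite program and are approached by averaging plans, also in receding horizon when the system is open-loop stable. Open questions include hard state constraints with bounded disturbances, the number of copies needed for exactness, and explicit formulas for time-invariant input constraints.

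\appendix

\subsection{Proof of Theorem~\ref{th:main}}
\label{app:main}
The implication (i)$\Rightarrow$(ii) is immediate. Below we use Theorem~\ref{th:scheme}, whose proof is independent of this one.

\emph{1) Strict certificates:} Take a certificate for $(\rho,\gamma)$ and let $\varepsilon=\gamma'^2-\gamma^2>0$. Choose $\eta\in(0,1)$ such that $\eta J(0,\bw)\leq\frac\varepsilon2\norm{\bw}^2$ for all $\bw$. Multiplying all $M_k$ and $\bL_k$ by $1-\eta$ preserves (a) and (b). By convexity of $J$, on $\mathcal{S}_k$,
\begin{equation*}
J((1-\eta)\bL_k\bp,\bw)\leq(1-\eta)\rho J(\bv,\bw)+(\gamma^2+\tfrac\varepsilon2)\norm{\bw}^2\,.
\end{equation*}
So (c) holds at level $\gamma'$ with slack at least $\eta\rho J(\bv,\bw)+\frac\varepsilon2\norm{\bw}^2$. This is positive for $\bp\neq0$ by \eqref{eq:coercive}.

\emph{2) (iii)$\Rightarrow$(i):} Fix $d$ and the sets. By Step~1 and Theorem~\ref{th:scheme}, for each $\gamma'>\gamma$ the set of safe causal policies that satisfy \eqref{eq:bound} at level $\gamma'$ is nonempty. This set is closed under pointwise convergence, and it is pointwise bounded by \eqref{eq:coercive}. It is therefore compact by Tychonoff's theorem. These sets are nested, and any policy in their intersection satisfies \eqref{eq:bound} at level $\gamma$.

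In the remaining steps, we assume that (ii) holds and (iii) fails, and derive a contradiction.

\emph{3) Duality:} Let $\mathcal{M}$ be the compact convex set of tuples $M=(M_1,\dots,M_T)$ that satisfy (a). For $\bp\in\mathcal{S}_k$, let $\varphi_k(M,\bp)$ be the minimum of $q(\bu,\bp)$ over the free blocks with $t(i)\geq k$, with all other blocks of $\bu$ fixed as in (b). The form $q$ is strictly convex in $\bu$. Hence the minimizer is linear in $\bp$, and $\varphi_k$ is a convex quadratic function of $M$.

Since no certificate exists, each $M\in\mathcal{M}$ has $\varphi_k(M,\bp)>0$ for some $k$ and $\bp\in\mathcal{S}_k$. By compactness, finitely many pairs $(k_l,\bar{\bp}_l)$ suffice for all $M$. By the minimax theorem, some convex combination of the functions $\varphi_{k_l}(\cdot,\bar{\bp}_l)$ is positive on $\mathcal{M}$. Absorbing the square roots of the weights into $\bar{\bp}_l=(\bar{\bv}_l,\bar{\bw}_l)$, we obtain
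\begin{equation}
\label{eq:dual}
\sum_l\varphi_{k_l}(M,\bar{\bp}_l)>0\,,\quad\forall M\in\mathcal{M}\,.
\end{equation}

\emph{4) The instance:} Fix an integer $b\geq2$. Take one copy of the system for each pair $(l,\nu)$ with $\nu\in\II_{[1,b]}^{k_l}$. A scenario is a word $\omega\in\II_{[1,b]}^T$. In scenario $\omega$, we call the copy $(l,\omega_{1:k_l})$ the $l$th active copy and assign $\bar{\bp}_l$ to it. All other copies are assigned zero. This defines sequences $\bv(\omega)$ and $\bw(\omega)$.

The constraint set of a class is the convex hull of the origin and all vectors $v_{[j]}(\omega)$, with $j$ in the class and $\omega$ arbitrary, plus the cube of half-width $1/b$. These sets are as in (ii), and $\bv(\omega)\in\mathcal{U}$. Let $\bu(\omega)$ be the response to $\bw(\omega)$ of a policy provided by (ii). Then
\begin{equation}
\label{eq:instance}
J(\bu(\omega),\bw(\omega))\leq C:=\sum_l\big(\rho J(\bar{\bv}_l,\bar{\bw}_l)+\gamma^2\norm{\bar{\bw}_l}^2\big)\,.
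\end{equation}
In particular, $\norm{\bu(\omega)}^2\leq C/c_0$, independently of $b$.

Since $\bar{\bp}_l\in\mathcal{S}_{k_l}$, the disturbances before time $t$ depend only on $\omega_{1:t}$, which we read as $\omega$ if $t>T$. By causality and safety, each constrained block can be written as
\begin{equation*}
u_{[i]}(\omega)=\sum_{j\sim i}\sum_{\omega'}\alpha_i(j,\omega'\mid\omega)\,v_{[j]}(\omega')+e_i(\omega)\,.
\end{equation*}
Here the weights are nonnegative, sum to at most one, and depend on $\omega$ only through $\omega_{1:t(i)}$. The entries of $e_i$ are at most $1/b$ in magnitude.

\emph{5) Extracting the matrices:} Draw $\omega$ uniformly. For $i\sim j$, define
\begin{equation*}
M_k^{ij}(b)=\EE\sum_{\omega':\,\omega'_{1:k}=\omega_{1:k}}\alpha_i(j,\omega'\mid\omega)\,,
\end{equation*}
and set all other entries to zero. These matrices are nonnegative, decrease with $k$, and have row sums at most one. Suppose that $t(i)<k$. Given $\omega_{1:k-1}$, the weights are fixed, and each $\omega'$ is counted for at most one value of $\omega_k$. Hence $M_k^{ij}(b)\leq1/b$.

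Let $\bar{\bu}_l$ be the expected input sequence of the $l$th active copy. The component of $\bv(\omega')$ on that copy is $\bar{\bv}_l$ if $\omega'_{1:k_l}=\omega_{1:k_l}$, and zero otherwise. Thus, for constrained blocks,
\begin{equation*}
\bar u_{l,[i]}=\sum_jM_{k_l}^{ij}(b)\,\bar v_{l,[j]}+O(1/b)\,.
\end{equation*}
Now let $i$ be free with $t(i)<k_l$. Given $\omega_{1:k_l-1}$, the vector $u_{[i]}(\omega)$ is fixed, while the active copy is uniform among $b$ distinct copies. Hence $\norm{\bar u_{l,[i]}}^2\leq C/(c_0b)$.

Discarding the nonnegative costs of the inactive copies in \eqref{eq:instance} and applying Jensen's inequality gives $\sum_lq(\bar{\bu}_l,\bar{\bp}_l)\leq0$. Let $b\to\infty$ along a subsequence on which all $M_k(b)$ and $\bar{\bu}_l$ converge. The limit $M$ belongs to $\mathcal{M}$, and the limit of $\bar{\bu}_l$ is feasible in the definition of $\varphi_{k_l}(M,\bar{\bp}_l)$. This contradicts \eqref{eq:dual}. \qed

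\subsection{Proof of Theorem~\ref{th:scheme}}
\label{app:scheme}
Condition (c) also holds strictly for $k=T+1$, because $q(0,\bp)=-\rho J(\bv,0)$ on $\mathcal{S}_{T+1}$. The sets $\mathcal{P}_k$ are nested, and differences of points in $\mathcal{P}_k$ lie in $\mathcal{S}_{k+1}\subseteq\mathcal{S}_k$. So \eqref{eq:update} and \eqref{eq:vi} are well defined.

\emph{1) Solvability:} Let $\beta$ be the symmetric bilinear form of $q$. Write \eqref{eq:vi} as $\Psi(\bp^k)^\top(\bp-\bp^k)\geq0$, where $\Psi$ is affine with values in $\mathcal{S}_{k+1}$. For distinct $\bp,\bp'\in\mathcal{P}_k$ and $\bh=\bp-\bp'$, polarization gives
\begin{align*}
&(\Psi(\bp)-\Psi(\bp'))^\top\bh=-2\beta\big((\bL_k\bh,\bh),(\bL_{k+1}\bh,\bh)\big)\\
&=-q(\bL_k\bh,\bh)-q(\bL_{k+1}\bh,\bh)+J(\bL_k\bh-\bL_{k+1}\bh,0)\,.
\end{align*}
The first two terms are positive definite in $\bh$, and the third is nonnegative. Hence $\Psi$ is strongly monotone. A continuous strongly monotone variational inequality on a nonempty closed convex set has exactly one solution \cite[Th.~2.3.3]{facchinei}.

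\emph{2) Causality and safety:} By (a) and (b), the update at time $k$ leaves all inputs before time $k$ unchanged. The applied sequence is therefore $\bu^T$, and it is causal. Summing \eqref{eq:update} by parts, with $\bv^0=0$ and $M_{T+1}=0$, gives \eqref{eq:average}. Its coefficients are nonnegative and sum to $\sum_jM_1^{ij}\leq1$. Each $v^k_{[j]}$ in the sum lies in the convex set of the class of $i$, and so does the origin. Hence $\bu^T\in\mathcal{U}$.

\emph{3) Performance:} Inequality \eqref{eq:vi} also holds for $k=0$, where the gradient vanishes. For $k\in\II_{[0,T]}$, $\bp\in\mathcal{P}_k$, and $\bh=\bp-\bp^k$, expanding $q$ and using \eqref{eq:vi} and (c) yields
\begin{align*}
q(\bu^k+\bL_{k+1}\bh,\bp)&\leq q(\bu^k,\bp^k)+q(\bL_{k+1}\bh,\bh)\\
&\leq q(\bu^k,\bp^k)\,.
\end{align*}
Taking $\bp=\bp^{k+1}$ for $k<T$ shows that $q(\bu^T,\bp^T)\leq0$. Taking $k=T$ then shows that $q(\bu^T,(\bv,\bw))\leq0$ for all $\bv\in\mathcal{U}$, which is \eqref{eq:bound}. \qed

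\subsection{Proof of Theorem~\ref{th:rhc}}
\label{app:rhc}
Below, $c$ may change from line to line. By the choice of $V_f$, the finite horizon cost equals the infinite horizon cost of the signals extended by zero. By stability, for $\bg=(\bu,\bw)\in\ell_2$ we have $J(\bg)=\sum_{t,t'}g_t^\top\Gamma_{t,t'}g_{t'}$, where $\norm{\Gamma_{t,t'}}\leq c\lambda^{|t-t'|}$ and $\norm{A^t}\leq c\lambda^t$ for some $\lambda\in(0,1)$. These bounds do not depend on $d$.

\emph{1) A fixed partition:} Partition the integers into intervals $I=\II_{[s,s+N-1]}$ of lengths $N\leq T$. On each interval, let $\bu$ follow the controller launched at its first point $s$. Define
\begin{equation*}
E(\bg)=\sum_I\sum_{i=0}^{N-1}(\lambda^i+\lambda^{N-i})\norm{g_{s+i}}^2\,.
\end{equation*}
Bounding the cross terms between different intervals gives
\begin{equation}
\label{eq:split}
\Big|J(\bg)-\sum_IJ(1_I\bg)\Big|\leq cE(\bg)\,.
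\end{equation}
The part of $J(1_I\bg)$ incurred after $I$ is at most $c\sum_i\lambda^{N-i}\norm{g_{s+i}}^2$. By causality, the part incurred during $I$ is at most the total cost of the controller launched at $s$ when it receives $1_I\bw$.

Let $\bv\in\mathcal{U}$ satisfy $J(\bv,\bw)\leq J(0,\bw)$, so that $\norm{\bv}\leq c\norm{\bw}$. Only such $\bv$ matter for $J^c$. The sequence $1_I\bv$ is admissible, because all sets contain the origin. Applying Theorem~\ref{th:scheme} on each interval, and \eqref{eq:split} to $(\bu,\bw)$ and $(\bv,\bw)$, we get
\begin{align}
J(\bu,\bw)\leq{}&\rho J(\bv,\bw)+\gamma^2\norm{\bw}^2\nonumber\\
&+c\big(E(\bu)+E(\bv)+E(\bw)\big)\,.\label{eq:partition}
\end{align}

\emph{2) Averaging:} Draw the partition from the stationary renewal process whose lengths are uniform on $\II_{[1,T]}$. Each interval of length at most $T$ occurs with probability $2/(T(T+1))$. The mean of $\bu$ is therefore \eqref{eq:rhc}, which is safe by convexity. Moreover,
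\begin{equation*}
\EE E(\bu)\leq c\sum_s\sum_{i=0}^{T-1}\Big(\frac{\lambda^i}{T}+\frac1{T^2}\Big)\norm{u^{(s)}_{s+i}}^2\,.
\end{equation*}
Apply Theorem~\ref{th:scheme} to truncated disturbances, with the zero input as comparator. By \eqref{eq:coercive},
\begin{equation*}
\sum_{j=0}^{i}\norm{u^{(s)}_{s+j}}^2\leq c(1+\gamma^2)\sum_{j=0}^{i-1}\norm{w_{s+j}}^2\,.
\end{equation*}
We use this for each $i$ in the terms with $\lambda^i/T$, and with $i=T-1$ in the terms with $1/T^2$. Since $\sum_ii\lambda^i<\infty$, we obtain $\EE E(\bu)\leq c(1+\gamma^2)\norm{\bw}^2/T$. Direct summation gives $\EE[E(\bv)+E(\bw)]\leq c\norm{\bw}^2/T$. Jensen's inequality in \eqref{eq:partition} now proves the claim about \eqref{eq:rhc}.

Both $\gamma_T$ and $\gamma_\infty$ are at most the open-loop gain. Letting $\gamma\downarrow\gamma_T$, we conclude that $\gamma_\infty^2\leq\gamma_T^2+c/T$.

\emph{3) The reverse inequality:} Take a finite horizon instance, and extend its time-varying sets by $\{0\}$. Take an infinite horizon policy at level $\gamma\in(\gamma_\infty,\gamma_\infty+1]$. For $\bw$ supported on $\II_{[0,T-1]}$, its input $\bu$ and state $\mathbf{x}$ have norms at most $c\norm{\bw}$. Setting the input to zero from time $s\in\II_{[T+1,2T]}$ on gives a cost of at most $J(\bu,\bw)+V_f(x_s)$.

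The average of these $T$ truncated inputs defines a safe causal finite horizon policy, whose cost is at most $J(\bu,\bw)+c\norm{\bw}^2/T$. The finite horizon clairvoyant pays at least as much as the infinite horizon one. Hence $\gamma_T^2\leq\gamma^2+c/T$, and \eqref{eq:rate} follows. \qed

\subsection{Proof of Corollary~\ref{cor:ratio}}
\label{app:ratio}
Let $\rho>\rho^\star$ and $M_k=\operatorname{diag}_t(1_{t\geq k})$. For $\bp\in\mathcal{S}_k$, let $\mathbf{x}^c$ and $\mathbf{x}$ be the states generated by $(\bv,\bw)$ and $(\bL_k\bp,\bw)$. Let $y$ be the state that $\bv$ produces at time $k$ without disturbances. Before time $k$, the controller pays nothing and the clairvoyant pays at least $y^\top\Sigma_k^\dagger y$. From time $k$ on, their inputs agree, so $x_t=x_t^c-A^{t-k}y$. By Young's inequality,
\begin{equation*}
\sum_{t\geq k}x_t^\top Qx_t\leq\rho\sum_{t\geq k}(x^c_t)^\top Qx^c_t+\frac{\rho}{\rho-1}y^\top Py\,.
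\end{equation*}
Since $y\in\operatorname{range}\Sigma_k$ and $\Sigma_k\preceq\Sigma$, we have $y^\top Py\leq(\rho-1)y^\top\Sigma_k^\dagger y$. Thus (c) holds with $\gamma=0$ for every $T$, and Theorem~\ref{th:rhc} gives $\gamma_\infty=0$. Since $Q\succ0$ and $R\succ0$, \eqref{eq:system} implies $\norm{\bw}^2\leq cJ^c(\bw)$. Every ratio above $\rho^\star$ is therefore uniformly achievable.

Conversely, let $d=1$, leave the inputs unrestricted before time $k$, and impose $u_t=0$ from time $k$ on. A policy with ratio $\rho>1$ responds to $\bw=0$ with $\bu=0$. By causality, it does so for every $\bw$ that vanishes before time $k-1$. Let the clairvoyant steer to $y\in\operatorname{range}\Sigma_k$ at least cost. Choose such a $\bw\in\ell_2$ with $x^c_t=-A^{t-k}y/(\rho-1)$ for $t\geq k$. Then $x_t=\rho x^c_t$ for $t\geq k$, and \eqref{eq:bound} gives
\begin{equation*}
\frac{\rho^2-\rho}{(\rho-1)^2}\,y^\top Py\leq\rho\,y^\top\Sigma_k^\dagger y\,.
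\end{equation*}
Hence $\rho\geq1+\lambda_{\max}(P\Sigma_k)$. Let $k\to\infty$. \qed

\subsection{Proof of Corollary~\ref{cor:scalar}}
\label{app:scalar}
Alternating the signs of all signals changes $a$ into $-a$ and preserves both the pattern and diagonal certificates. We may thus assume $a>0$. We shift time $k-1$ to $0$ and work on $\ell_2(\mathbb{Z})$. Then
\begin{equation*}
J(\bu,\bw)=(\bu+\bw)^\top\Gamma(\bu+\bw)+r\norm{\bu}^2\,,\quad\Gamma_{ij}=Pa^{|i-j|}\,.
\end{equation*}
Let $w^\star_j=a^j1_{j\geq0}$, so that $\norm{\bw^\star}^2=P$.

\emph{1) Lower bound:} Use the constraint sets of Appendix~\ref{app:ratio}. The policy must respond to $\bw^\star$ with zero, which gives $x_{j+1}=(j+1)a^j$ for $j\geq0$. At a cost of $\xi^2/\Sigma_k$, the clairvoyant can shift $x_1$ by $\xi$. The regret is therefore
\begin{equation*}
\max_\xi\big(-2P^2\xi-P\xi^2-\xi^2/\Sigma_k\big)=\frac{P^4\Sigma_k}{1+P\Sigma_k}\,.
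\end{equation*}
Dividing by $P$ and letting $k\to\infty$ gives $\gamma_\infty^2\geq P^2\theta$.

\emph{2) Reformulation of (c):} Set $\gamma^2=P^2\theta$, $H=rI+\Gamma$, $K=H^{-1}\Gamma$, and $D=\operatorname{diag}(\tau_j)$. Let $\Pi$ be the projection onto the times $j\geq0$. The sequence $\tau_j$ is nondecreasing with values in $[0,1)$, so (a) holds. Up to a term independent of $\bu$, $J(\bu,\bw)=\norm{H^{1/2}(\bu+K\bw)}^2$. With $\bh=\bv+K\bw$, condition (c) follows if
\begin{equation*}
\norm{H^{1/2}(D\bh+(I-D)K\Pi\bw)}^2\leq\norm{H^{1/2}\bh}^2+\gamma^2\norm{\bw}^2
\end{equation*}
for all $\bh$ and $\bw$. Passing to adjoints, this is equivalent to $\Omega\succeq0$, where
\begin{equation*}
\Omega=H^{-1}-DH^{-1}D-\gamma^{-2}(I-D)K\Pi K(I-D)\,.
\end{equation*}

\emph{3) Signs:} The operator $\Gamma^{-1}$ is tridiagonal, with $1+a^2$ on the diagonal and $-a$ beside it. A Neumann series shows that $K=(I+r\Gamma^{-1})^{-1}$ has nonnegative entries. Hence the off-diagonal entries of $H^{-1}=(I-K)/r$, and of $\Omega$, are nonpositive.

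\emph{4) A positive null vector:} Let $\mathbf{y}=\Gamma\bw^\star$. Its entries are positive, and $y_j=Pa^j(j+P)$ for $j\geq0$. Let $\bv^\star$ minimize $J(\cdot,\bw^\star)$ among inputs supported on $j\leq0$. By the computation of Step~1 with $\Sigma$ in place of $\Sigma_k$, it shifts $x_1$ by $\xi=-P\theta$. Thus $(\Gamma\bv^\star)_j=Pa^j\xi$ for $j\geq0$, that is, $\Pi\Gamma\bv^\star=-\gamma^2\bw^\star$.

The vector $H\bv^\star+\mathbf{y}$ vanishes for $j\leq0$ by optimality, and it equals $\tau_jy_j$ for $j\geq1$. Hence $D\mathbf{y}=H\bv^\star+\mathbf{y}$. Since $D\bv^\star=0$, it follows that
\begin{align*}
(H^{-1}-DH^{-1}D)\mathbf{y}&=(I-D)K\bw^\star\,,\\
\Pi K(I-D)\mathbf{y}&=-\Pi\Gamma\bv^\star=\gamma^2\bw^\star\,.
\end{align*}
So $\Omega\mathbf{y}=0$. For every finitely supported $\mathbf{f}$, this gives
\begin{equation*}
\mathbf{f}^\top\Omega\mathbf{f}=\sum_{i<j}(-\Omega_{ij})\,y_iy_j\Big(\frac{f_i}{y_i}-\frac{f_j}{y_j}\Big)^2\geq0\,.
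\end{equation*}
As $\Omega$ is bounded, $\Omega\succeq0$. Thus $\gamma_T^2\leq P^2\theta$ for all $T$, and Theorem~\ref{th:rhc} completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:soft}}
\label{app:soft}
Using near-optimal $\mathcal{H}_\infty$ controllers with $s_t=0$ gives $\gamma_\infty^2(\mu)\leq(1+\mu)\gamma_{\mathcal{H}}^2$. For the converse, let $g^2=\liminf_{\mu\to\infty}\gamma_\infty^2(\mu)/\mu$.

\emph{1) A limiting certificate:} By Theorem~\ref{th:rhc}, we can let $\mu$ and $T$ tend to infinity so that $\gamma_T^2(\mu)/\mu\to g^2$. Take certificates at levels $\gamma^2=\gamma_T^2(\mu)+1$, set $k=\lfloor T/2\rfloor$, and shift time $k$ to $0$. Along a subsequence, $M_k$ converges entrywise to a nonnegative matrix $M$ indexed by $\mathbb{Z}$. Its row sums are at most one, and its rows $i<0$ vanish.

Fix finitely supported $\bv$ and $\bw$, with $w_i=0$ for $i<-1$. Let $\mathbf{z}^c$ be the resulting output, which decays exponentially. In (c), let the clairvoyant choose $s_i=z_i^c$. Its cost divided by $\mu$ then tends to zero. Moreover, $(M_k\mathbf{z}^c)_i\to(M\mathbf{z}^c)_i$ for each $i$, because the row sums are bounded and $\mathbf{z}^c$ vanishes at infinity.

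Divide (c) by $\mu$. The outputs of the replies are pointwise bounded, so we may pass to a further subsequence and apply Fatou's lemma. We obtain an output $\mathbf{z}$, generated by $\bw$ and by an input supported on $i\geq0$, such that
\begin{equation}
\label{eq:limit}
\norm{\mathbf{z}-M\mathbf{z}^c}^2\leq g^2\norm{\bw}^2\,.
\end{equation}

\emph{2) The limit vanishes:} For $\bw=0$, \eqref{eq:limit} says that $M\mathbf{z}^c$ is the output of an undisturbed trajectory. Suppose that row $i$ of $M$ is zero. Since $Q\succ0$ and $R\succ0$, the state and input of this trajectory vanish at time $i$. Its state therefore vanishes at time $i+1$. Let $\bv$ be a single impulse $e$ at time $l$, with $Be\neq0$. Then
\begin{equation*}
\sum_{j>l}M^{i+1,j}A^{j-l-1}Be=0\,,\quad\forall l\in\mathbb{Z}\,.
\end{equation*}
Subtracting $A$ times the identity for $l+1$ gives $M^{i+1,l+1}Be=0$. So row $i+1$ is zero, and $M=0$ by induction.

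\emph{3) Conclusion:} The classical distance formula \cite{feintuch,francis} states that
\begin{equation*}
\gamma_{\mathcal{H}}^2=\sup_{\bw\neq0}\,\inf_{\bu}\ \norm{\mathbf{z}}^2/\norm{\bw}^2\,,
\end{equation*}
where $\bw\in\ell_2$ is supported on $i\geq-1$ and $\bu\in\ell_2$ on $i\geq0$. Finitely supported disturbances are dense, so \eqref{eq:limit} with $M=0$ gives $\gamma_{\mathcal{H}}\leq g$. \qed

\end{document}
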